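# Two lower-level objectives are the limit for exact semidefinite optimality conditions in piecewise linear-quadratic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The KKT relaxation of a multiobjective bilevel problem yields one multiplier system for each weighting of the $q$ lower-level objectives. We study how far this infinite family can be reduced when the lower level is convex, its objectives are piecewise linear-quadratic, and all constraints are piecewise affine. The cone of upper-level gradients compatible with local optimality at a point is then defined by a semialgebraic family of linear inequalities of dimension at most $q-1$, and this bound is attained. Conversely, every cone defined by such a family of dimension at most $q-2$ is a linear preimage of one of these cones, already for an unconstrained, strongly convex quadratic lower level. The cone has a semidefinite representation if $q\le2$. For $q=3$ and at least 28 lower-level variables, there is a nonempty open set of homogeneous quadratic problems whose cone at the origin is not even a finite union of semidefinite representable sets.

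**Keywords** Optimality condition · Multiobjective bilevel optimization · KKT relaxation · Tangent cone · Semidefinite representation · Pareto set

**Mathematics Subject Classifications** 90C29 · 90C46 · 90C22 · 14P10

## 1 Introduction

In a *multiobjective bilevel optimization problem*, a leader chooses a parameter and a follower responds with a weak Pareto solution of a problem with several criteria. When the follower's problem is convex, the responses are the minimizers of the weighted sums of the criteria. The weights therefore enter the usual single-level reformulations as extra variables; see Bonnel and Morgan (2006), Eichfelder (2010) and Dempe et al. (2013) for this class of problems.

We consider the model of Chuong (2020):

$$V\text{-}\min_{x,y}\{(F_1(x,y),\dots,F_p(x,y))\mid y\in S(x),\ G_k(x)\le0,\ k=1,\dots,l\},\tag{P}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the set of weak Pareto solutions of

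$$V\text{-}\min_y\{(f_1(x,y),\dots,f_q(x,y))\mid g_t(x,y)\le0,\ t=1,\dots,r\}.\tag{P$_x$}$$

The functions $f_j(x,\cdot)$ and $g_t(x,\cdot)$ are convex. We put $N:=n+m$ and write $C\subset\mathbb R^N$ for the feasible set of (P).

Chuong replaces (P$_x$) by its KKT conditions. Under the Slater condition, his Theorem 4.1 shows that a feasible point solves (P) locally exactly when it solves this relaxation locally for *every* admissible choice of weights and multipliers. His Corollary 4.7 attaches a KKT system to each choice. For a smooth scalar lower level, Dempe and Dutta (2012) showed that one multiplier is not enough, but that finitely many suffice under a constant rank condition. We ask whether the continuum of systems in the multiobjective case can be replaced, without loss, by a smaller family or by finitely many systems of a richer kind.

**Definition 1.1**

(i) Problem (P) is a *PLQ problem* if the $f_j$ are piecewise linear-quadratic and the $g_t$ and $G_k$ are piecewise affine. That is, the whole space is a finite union of closed convex polyhedra, on each of which the function is a polynomial of degree at most two (respectively, one).

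(ii) Let $T(\bar z;C)$ be the contingent cone to $C$ at $\bar z\in C$. The *optimality cone* at $\bar z$ is
$$K(\bar z):=\{c\in\mathbb R^N\mid\langle c,w\rangle\ge0\ \text{ for all }w\in T(\bar z;C)\}.$$

(iii) A *cost cone* at $\bar z$ is a set $\{c\in\mathbb R^k\mid L^\top c\in K(\bar z)\}$, where $L:\mathbb R^N\to\mathbb R^k$ is linear.

The cone $K(\bar z)$ consists precisely of the gradients at $\bar z$ of the smooth functions that have a local minimum over $C$ there (Rockafellar and Wets 1998, Theorem 6.11). For $p=1$, the inclusion $\nabla F_1(\bar z)\in K(\bar z)$ is thus the strongest necessary condition that uses $F_1$ only through its gradient. We call a condition *exact* if it is equivalent to this inclusion. Cost cones play the same role for objectives that depend only on $Lz$.

We prove the following for PLQ problems with $q$ lower-level objectives.

- Every cost cone is defined by a semialgebraic family of linear inequalities of dimension at most $q-1$. No constraint qualification is needed, and the bound is attained (Theorem 4.1, Example 4.7).
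- Every cone defined by such a family of dimension at most $q-2$ is a cost cone, even of an unconstrained quadratic lower level with Hessians arbitrarily close to the identity. As $q$ varies, the cost cones are exactly the closed convex semialgebraic cones (Theorem 4.4, Corollary 4.5).
- For $q\le2$ there is always an exact condition in the form of a linear matrix inequality with auxiliary multipliers. For $q=3$ there need not be one, even if finitely many alternatives are allowed (Theorems 4.6 and 4.9).

A small example shows where the difficulty starts. Let $x\ge0$ and
$$f_1=\tfrac12(y_1^2+2y_2^2)-x(y_1+y_2),\qquad f_2=\tfrac12(2y_1^2+y_2^2)-x(y_1+y_2).$$
Then $c\in K(0)$ means that $c_0+c_1/(2-t)+c_2/(1+t)\ge0$ for $0\le t\le1$. So $K(0)$ is a copy of the nonpolyhedral cone of quadratic polynomials that are nonnegative on $[0,1]$. Our main construction (Theorem 3.2) realizes, as a cost cone, the nonnegative polynomials of *any* degree on the simplex of weights, with data that remain quadratic and strongly convex.

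Several earlier results are related. Dempe and Mehlitz (2020) and Benko and Mehlitz (2021) study the artificial local solutions that arise when weights are treated as variables. Roy et al. (2023) impose stationarity at all weights, and show that first derivatives of the criteria alone yield only trivial necessary conditions. Touré et al. (2019) describe the Pareto curves of two convex quadratics, and Hamada et al. (2020) show that strongly convex Pareto sets are topological simplices under a rank assumption. Bolte et al. (2024) obtain universality results for value functions of scalar bilevel problems with polynomial data of unrestricted degree. The first convex semialgebraic sets without semidefinite representation are due to Scheiderer (2018), whose obstruction we adapt. To our knowledge, neither the description of the cost cones nor the threshold between two and three objectives was known.

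Section 2 collects facts on cones and semialgebraic sets. Section 3 studies the solution sets of the lower-level problem. Section 4 proves the upper and lower bounds for optimality conditions.

## 2 Preliminaries and auxiliary results

Let $\Delta_q:=\{\theta\in\mathbb R^q_+\mid\sum_j\theta_j=1\}$, with coordinates $\theta_1,\dots,\theta_{q-1}$. For a nonempty set $\Gamma\subset\mathbb R^k$, put
$$\Gamma^*:=\{c\mid\langle c,u\rangle\ge0\ \text{ for all }u\in\Gamma\}.$$
Then $\Gamma^{**}$ is the closed convex cone generated by $\Gamma$.

We use the following standard facts from semialgebraic geometry (Bochnak et al. 1998).

- Sets defined by first-order formulas are semialgebraic, and semialgebraic multifunctions with nonempty values have semialgebraic selections.
- Semialgebraic maps do not raise dimension, and they preserve it if their fibers are finite. For nonempty $W$ one has $\dim(\operatorname{cl}W\setminus W)<\dim W$.
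- A semialgebraic map on an open set is analytic on a dense open subset. A semialgebraic function of one variable grows at most polynomially at infinity.

**Lemma 2.1** *Let $\Gamma_1$ be a nonempty compact subset of a hyperplane $\{u\mid\langle c_1,u\rangle=1\}$, and let $\Gamma_2^*=\Gamma_1^*$. Then every extreme point of $\operatorname{conv}\Gamma_1$ belongs to*
$$\Gamma_3:=\operatorname{cl}\{u/\langle c_1,u\rangle\mid u\in\Gamma_2\setminus\{0\}\}.$$

*Proof* Since $\Gamma_2\subset\Gamma_1^{**}=\mathbb R_+\operatorname{conv}\Gamma_1$, the set $\Gamma_3$ is well defined and compact. It has the same dual as $\Gamma_1$, so $\operatorname{conv}\Gamma_3=\operatorname{conv}\Gamma_1$. The extreme points of $\operatorname{conv}\Gamma_3$ lie in $\Gamma_3$. ∎

A set is *semidefinite representable* (SDr) if it has the form
$$\{c\mid M_0+M_1(c,\xi)\succeq0\ \text{ for some }\xi\},\tag{2.1}$$
where $M_0$ is a symmetric matrix and $M_1$ is a linear map into the symmetric matrices. Finite unions of SDr sets cover every condition built by "and" and "or" from finitely many linear, second-order cone or semidefinite inequalities in $c$ and in auxiliary multipliers. In particular, they allow linear complementarity alternatives.

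The next lemma is a standard consequence of conic duality.

**Lemma 2.2** *Let $\Omega\neq\emptyset$ be a finite union of SDr sets. There are linear maps $\pi$ and $M$, the latter with symmetric matrix values, such that:*

(i) *every $c\in\Omega$ equals $\pi w$ for some $w$ with $M(w)\succeq0$;*

(ii) *$u\in\Omega^*$ if and only if some $Z\succeq0$ satisfies $\langle u,\pi w\rangle=\operatorname{tr}(M(w)Z)$ for all $w$.*

*In particular, $\Omega^*$ is SDr.*

*Proof* In each nonempty member (2.1) of the union, replace $M_0$ by $\tau M_0$ with a new variable $\tau\ge0$. The resulting cone contains that member. It lies in $\Omega^{**}$, because solutions with $\tau=0$ are recession directions of the member. The sum of these cones has the form $\pi(W)$ with $W=\{w\mid M(w)\succeq0\}$, and $\Omega\subset\pi(W)\subset\Omega^{**}$.

Choose $w_0\in W$ with $M(w_0)$ of maximal rank. Then $\ker M(w_0)\subset\ker M(w)$ for all $w\in W$. Restricting $w$ to the span of $W$ and the matrices to the range of $M(w_0)$, we may assume that $M(w_0)\succ0$. By conic duality under strict feasibility (Ben-Tal and Nemirovski 2001), the linear forms that are nonnegative on $W$ are the forms $w\mapsto\operatorname{tr}(M(w)Z)$ with $Z\succeq0$. ∎

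For $\psi=\psi^0$, the next lemma follows from Scheiderer (2018). We need a version that survives perturbations. The proof uses his idea of rescaling a polynomial that is not a sum of squares, together with generic smoothness as in Fawzi (2021).

**Lemma 2.3** *Let $\Sigma\subset\mathbb R^2$ be a closed triangle, and let the coordinates of $\psi^0:\mathbb R^2\to\mathbb R^{28}$ form a basis of the polynomials of degree at most six. There is $\delta>0$ with the following property. If $\psi$ is semialgebraic, of class $C^7$ near $\Sigma$, and $\|\psi-\psi^0\|_{C^7(\Sigma)}\le\delta$, then $\psi(\Sigma)^*$ is not a finite union of SDr sets.*

*Proof* Fix a positive definite ternary sextic form $\varphi$ that is not a sum of squares. One is obtained by adding a small positive multiple of $\|\cdot\|^6$ to the Motzkin form, since the sums of squares form a closed cone. There is $\mu>0$ with $\varphi(\varepsilon,u)\ge\mu\|u\|^6$ on $\mathbb R\times\mathbb R^2$.

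For $\bar a\in\Sigma$, let $J_{\bar a}c$ be the Taylor polynomial of degree six of $\langle c,\psi\rangle$ at $\bar a$. If $\psi=\psi^0$, then $J_{\bar a}$ is an isomorphism independent of $\bar a$. For small $\delta$, all $J_{\bar a}$ therefore have uniformly bounded inverses. For $0<\varepsilon\le1$, put $c_\varepsilon:=J_{\bar a}^{-1}\varphi(\varepsilon,\cdot-\bar a)$. The seventh derivatives of $\psi^0$ vanish, so
$$|\langle c_\varepsilon,\psi(a)\rangle-\varphi(\varepsilon,a-\bar a)|\le\kappa\delta\|a-\bar a\|^7,\qquad a\in\Sigma,\tag{2.2}$$
with $\kappa$ independent of $\psi$, $\bar a$ and $\varepsilon$. Choose $\delta$ so that also $\kappa\delta\operatorname{diam}\Sigma\le\mu$. Then $c_\varepsilon\in\Omega:=\psi(\Sigma)^*$.

Suppose that $\Omega$ is a finite union of SDr sets. Since $\psi(a)\in\Omega^*$, Lemma 2.2(ii) and semialgebraic selection give a semialgebraic matrix function $R$ on $\Sigma$ with
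$$\langle\psi(a),\pi w\rangle=\operatorname{tr}\big(R(a)^\top M(w)R(a)\big)\quad\text{for all }w.$$
Take $\bar a\in\operatorname{int}\Sigma$ near which $R$ is analytic, and let $U$ be the span of the germs at $\bar a$ of the entries of $R$. By Lemma 2.2(i), the germ of $\langle c,\psi\rangle$ is a sum of squares of elements of $U$ for every $c\in\Omega$.

Choose a basis $(\beta_i)$ of $U$ adapted to the filtration by order of vanishing at $\bar a$. The lowest-order forms of the $\beta_i$, of degrees $d_i$, are then linearly independent. As $\varepsilon\downarrow0$, the vector $v_\varepsilon(u):=(\varepsilon^{-d_i}\beta_i(\bar a+\varepsilon u))_i$ converges to the vector $v_0(u)$ of these forms, uniformly on the unit disc. For small $\varepsilon$ there are matrices $Q_\varepsilon\succeq0$ such that, on this disc,
$$v_\varepsilon(u)^\top Q_\varepsilon v_\varepsilon(u)=\varepsilon^{-6}\langle c_\varepsilon,\psi(\bar a+\varepsilon u)\rangle=\varphi(1,u)+O(\varepsilon),$$
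where the last equality follows from (2.2).

Integrate this identity over the disc. The matrices $\int v_\varepsilon v_\varepsilon^\top$ have a positive definite limit, so the $Q_\varepsilon$ are bounded. A cluster point $Q\succeq0$ satisfies $\varphi(1,\cdot)=v_0^\top Qv_0$. Hence $\varphi$ is a sum of squares, a contradiction. ∎

The last lemma replaces a semialgebraic family of inequalities by a polynomial family with one more parameter. It concerns only generated cones; for exact polynomial images of balls, see Fernando and Ueno (2024).

**Lemma 2.4** *Let $\Gamma\subset\mathbb R^k$ be a nonempty semialgebraic set with $\dim\Gamma\le e$. There are finitely many polynomial maps $P_i:\Delta_{e+2}\to\mathbb R^k$ such that $\Gamma^*=\big(\bigcup_iP_i(\Delta_{e+2})\big)^*$.*

*Proof* Put $D:=\Gamma^{**}$. The case $D=\{0\}$ is trivial. Otherwise we work in the span of $D$ and fix a vector $o$ such that $D$ contains the closed unit ball around $o$. Then
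$$\operatorname{dist}(u,D)\le\lambda\quad\Longrightarrow\quad u+\lambda o\in D.\tag{2.3}$$

*Step 1.* We show that, up to positive scaling of its points, $\Gamma$ is a finite union of sets $\Phi(Z)$ of the following kind. The map $\Phi$ is polynomial, and
$$Z=\{a\in\mathbb R^{e+1}\mid h(a)=0,\ \chi(a)\ne0\},$$
where $h$ is a polynomial and $\chi$ is a nonzero polynomial multiple of $\|\nabla h\|^2$.

Write $\Gamma$ as a finite union of sets given by polynomial equations and strict inequalities. Replace each inequality $\phi>0$ by $\phi w^2=1$ with a new variable $w$. The projection that forgets these variables has finite fibers. So it suffices to treat the projection of an irreducible real algebraic set $V$ of dimension $e'\le e$.

By the primitive element theorem, $V$ is birational over $\mathbb R$ to an irreducible hypersurface $h=0$ in $e'+1$ variables. A birational map defined over $\mathbb R$ is an isomorphism between nonempty Zariski open subsets, hence a bijection of their real points. We shrink these subsets so that $\nabla h\ne0$ there. Thus, outside an algebraic subset of smaller dimension, $V$ is the image of a set $Z$ as above under a polynomial map divided by an even power of $\chi$. Add dummy variables if $e'<e$, and apply induction on the dimension to the remaining subset.

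*Step 2.* Fix one triple $(\Phi,h,\chi)$. On the dense open set $O:=\{\chi\ne0\}$, consider the Newton step
$$\sigma(a):=a-h(a)\nabla h(a)/\|\nabla h(a)\|^2.$$
Near each point of $Z$, Taylor's formula bounds $|h(\sigma(a))|$ by a constant times $h(a)^2$. By the implicit function theorem, the same holds for $\operatorname{dist}(\sigma(a),Z)$. Since $\Phi(Z)\subset D$, the semialgebraic function
$$\kappa(a):=\operatorname{dist}(\Phi(\sigma(a)),D)/h(a)^2,$$
set equal to zero on $Z$, is locally bounded on $O$.

The function $\vartheta(a):=1+\|a\|^2+\chi(a)^{-2}$ has compact sublevel sets in $O$. The supremum of $\kappa$ over $\{\vartheta\le t\}$ is a nondecreasing semialgebraic function of $t$. Hence $\kappa\le\kappa_0\vartheta^s$ for some $\kappa_0>0$ and $s\in\mathbb N$. For a large integer $s'$,
$$P:=\chi^{2s'}\big(\Phi\circ\sigma+\kappa_0\vartheta^sh^2\,o\big)$$
is a polynomial map. By (2.3) and continuity, $P(\mathbb R^{e+1})\subset D$. On $Z$ it is a positive multiple of $\Phi$. The ranges of the finitely many maps $P$ therefore generate the closed convex cone $D$.

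*Step 3.* Replace $P(a)$ by $(1-\|a\|^2)^{2\deg P}P\big(a/(1-\|a\|^2)\big)$. This polynomial map still takes values in $D$. On the open unit ball it takes a positive multiple of every value of $P$. It remains to identify $\Delta_{e+2}$ affinely with a simplex containing that ball. ∎

## 3 Lower-level multiobjective optimization problem

By convexity, $y\in S(x)$ if and only if $y$ minimizes $\sum_j\theta_jf_j(x,\cdot)$ over the lower-level feasible set for some $\theta\in\Delta_q$ (Ehrgott 2005). For fixed $\theta$, the solutions of a PLQ problem have a familiar polyhedral structure. We record how it depends on $\theta$.

**Proposition 3.1** *For a PLQ problem, there is a finite index set $I$ such that*
$$C=\bigcup_{\theta\in\Delta_q}\ \bigcup_{i\in I}C_i(\theta),$$
*where each $C_i(\theta)$ is defined by a fixed finite system of strict and weak linear inequalities whose coefficients and right-hand sides are affine in $\theta$.*

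*Proof* Let $Y$ be the set of $(x,y)$ satisfying all the constraints $g_t\le0$ and $G_k\le0$. It is a finite union of closed convex polyhedra $\Pi$, on each of which every $f_j$ equals a polynomial $f_j^\Pi$ of degree at most two. Write $Y_x$ and $\Pi_x$ for the sections at $x$. The set $Y_x$ is convex.

A point $y\in Y_x$ minimizes $\sum_j\theta_jf_j(x,\cdot)$ over $Y_x$ if and only if
$$-\sum_j\theta_j\nabla_yf_j^\Pi(x,y)\ \text{ is normal to }\Pi_x\text{ at }y\quad\text{for every }\Pi\ni(x,y).\tag{3.1}$$
Necessity is clear. For sufficiency, let $y'\in Y_x$. Some initial part of the segment from $y$ to $y'$ lies in one $\Pi_x$. By (3.1), the directional derivative of the weighted sum along this segment is nonnegative, and convexity gives the claim.

Partition $Y$ into finitely many cells according to the signs of the affine functions defining the polyhedra $\Pi$. On each cell, the polyhedra containing $(x,y)$ and their active constraints are fixed. The normal cones in (3.1) are then fixed polyhedral cones. So on each cell (3.1) is a finite system of linear inequalities in $(x,y)$ with coefficients linear in $\theta$. ∎

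All our lower bounds use the following smooth class of problems:
$$f_j(x,y)=\tfrac12\langle y,H_jy\rangle-\langle B_jx,y\rangle,\qquad H_j\succ0,\qquad x\in\mathbb R^n_+,\qquad r=0.\tag{Q}$$
Put $H(\theta):=\sum_j\theta_jH_j$ and $B(\theta):=\sum_j\theta_jB_j$. The feasible set is
$$C=\{(x,H(\theta)^{-1}B(\theta)x)\mid x\ge0,\ \theta\in\Delta_q\}.\tag{3.2}$$
It is a closed cone, so $T(0;C)=C$.

Symmetric matrix pencils can represent very general rational functions when indefinite matrices are allowed (Helton et al. 2006). Positive definiteness is a real restriction: by simultaneous diagonalization, $H(\theta)^{-1}$ has only real simple poles along every line that meets $\Delta_q$. The next theorem shows that this restriction disappears up to a positive scalar factor.

**Theorem 3.2** *Let $q,d\ge1$, $\varepsilon\in(0,1)$ and $m=\binom{d+q-1}{d}$. There are symmetric $m\times m$ matrices $H_1,\dots,H_q$ with $\|H_j-I\|\le\varepsilon$, a vector $b\in\mathbb R^m$, and a polynomial $\rho$ positive on $\Delta_q$, such that the coordinates of*
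$$\psi(\theta):=\rho(\theta)H(\theta)^{-1}b$$
*form a basis of the polynomials of degree at most $d$ on $\Delta_q$.*

*Proof* Identify $\mathbb R^m$ with the space of forms of degree $d$ in $\xi_1,\dots,\xi_q$, with orthonormal basis $\xi^\beta/\sqrt{\beta!}$. The adjoint of the operator $\xi_i\partial_j$ is $\xi_j\partial_i$. Hence, for $\tau>0$, the operators
$$H_j:=I-\tau(\xi_j\partial_q+\xi_q\partial_j)\quad(j<q),\qquad H_q:=I$$
are symmetric, and $\|H_j-I\|\le\varepsilon$ for small $\tau$. Put $b:=\xi_q^d$ and
$$\ell:=\tau\sum_{j<q}\theta_j\xi_j,\qquad s:=\tau^2\sum_{j<q}\theta_j^2,\qquad e_i:=\xi_q^{d-i}\ell^i\quad(0\le i\le d).$$
With $e_{-1}=e_{d+1}=0$, differentiation gives
$$H(\theta)e_i=e_i-(d-i)e_{i+1}-i\,s\,e_{i-1}.\tag{3.3}$$

Define polynomials in $s$ by $p_{d+1}:=0$, $p_d:=1$ and
$$p_{i-1}:=\frac{p_i-(i+1)\,s\,p_{i+1}}{d-i+1},\qquad i=d,\dots,1.$$
Downward induction shows that $\deg p_i\le(d-i)/2$ and $p_i(0)=1/(d-i)!$. Let $\psi:=\sum_{i=0}^dp_i(s)e_i$. When $H(\theta)\psi$ is expanded by (3.3), the recursion cancels the terms in $e_1,\dots,e_d$. Thus
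$$H(\theta)\psi=\rho\,b,\qquad\rho:=p_0(s)-s\,p_1(s).$$
Since $0\le s\le\tau^2$ on $\Delta_q$, we have $\rho>0$ there for small $\tau$.

The coordinates of $\psi$ are positive multiples of the polynomials
$$\theta_1^{\beta_1}\cdots\theta_{q-1}^{\beta_{q-1}}\,p_{|\beta|}(s),\qquad\beta\in\mathbb Z_+^{q-1},\quad|\beta|\le d.$$
Each has degree at most $|\beta|+(d-|\beta|)=d$ in $\theta$. Their lowest-order terms are nonzero multiples of distinct monomials, so they are linearly independent. There are $m$ of them, so they form a basis. ∎

**Remark 3.3** The operators above are those induced on a symmetric power by arrow matrices; for $q=2$ they give the classical Sylvester–Kac matrix. With $n=1$ and $B_j=b$, the Pareto set $S(1)$ spans the same rays as $\psi(\Delta_q)$, which is a Veronese image of the simplex.

## 4 Exact optimality conditions for multiobjective bilevel optimization

We begin with the upper bound. It allows nonsmooth lower-level objectives, nonunique responses and degenerate constraints.

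**Theorem 4.1** *Let (P) be a PLQ problem with $q$ lower-level objectives, and let $\bar z\in C$. There is a compact semialgebraic set $\mathcal A$ of $N\times N$ matrices with $\dim\mathcal A\le q-1$ such that*
$$T(\bar z;C)=\bigcup_{A\in\mathcal A}A\,\mathbb R^N_+.\tag{4.1}$$
*Consequently, the following assertions hold.*

(i) *If $\bar z$ is a local weak Pareto solution and the $F_i$ are differentiable at $\bar z$, then for each $A\in\mathcal A$ there is $\nu\in\Delta_p$ with $A^\top\sum_i\nu_i\nabla F_i(\bar z)\ge0$.*

(ii) *Every cost cone at $\bar z$ is the dual of a semialgebraic set of dimension at most $q-1$.*

*Proof* Fix an index $i$ from Proposition 3.1 and a closed orthant $O\subset\mathbb R^N$. For $\theta\in\Delta_q$ and $\delta>0$, the set
$$E(\theta,\delta):=(\operatorname{cl}C_i(\theta)-\bar z)\cap\{w\in O\mid\|w\|_1=\delta\}$$
is a possibly empty convex polytope in a hyperplane.

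Consider the triples $(A,\delta,\theta)$ for which every column of $\delta A$ is a vertex of $E(\theta,\delta)$. They form a semialgebraic set with finite fibers over $(\delta,\theta)$, so its dimension is at most $q$. Let $W$ be its projection to the variables $(A,\delta)$, and put
$$\mathcal A_{i,O}:=\{A\mid(A,0)\in\operatorname{cl}W\}.$$
This set is compact. Since $\mathcal A_{i,O}\times\{0\}\subset\operatorname{cl}W\setminus W$, its dimension is at most $q-1$. Let $\mathcal A$ consist of the zero matrix and all the sets $\mathcal A_{i,O}$.

Let $(A_s,\delta_s)\in W$ converge to $(A,0)$, and let $\mu\in\Delta_N$. By convexity of the polytopes, $\bar z+\delta_sA_s\mu\in\operatorname{cl}C$. Hence $A\mu\in T(\bar z;C)$.

Conversely, let $w\in T(\bar z;C)$ with $\|w\|_1=1$. There are points $\bar z+w_s\in C$ with $\delta_s:=\|w_s\|_1\downarrow0$ and $w_s/\delta_s\to w$. Passing to a subsequence, we have $w_s\in E(\theta_s,\delta_s)$ for some $\theta_s$ and one pair $(i,O)$. Carathéodory's theorem gives $w_s/\delta_s=A_s\mu_s$ with $(A_s,\delta_s)\in W$ and $\mu_s\in\Delta_N$. Taking cluster points proves (4.1).

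In the situation of (i), no tangent vector has a negative inner product with all the $\nabla F_i(\bar z)$. Thus $\max_i\langle\nabla F_i(\bar z),A\mu\rangle\ge0$ for all $\mu\in\Delta_N$, and the minimax theorem yields $\nu$.

For (ii), let $\Gamma$ be the set of columns of the matrices in $\mathcal A$. The cost cone belonging to $L$ is $(L\Gamma)^*$. ∎

For $q=1$ the set $\mathcal A$ is finite, which is the familiar piecewise description of stationarity (Luo et al. 1996).

For the lower bounds, we first check that in the class (Q) the conditions of Chuong (2020), taken at all weights, are exact. His relaxation has the constraints $x\ge0$, $H(\alpha)y=B(\alpha)x$, $\alpha\ge0$ and $\|\alpha\|=1$. The matrix $H(\alpha)^{-1}B(\alpha)$ is invariant under positive scaling of $\alpha$, so we use $\theta\in\Delta_q$ instead. Every weight is admissible at the origin.

Let $p=1$ and $\nabla F_1(0)=c=(c_x,c_y)$. His conditions (4.8)–(4.13) at $(0,0,\theta)$, with objective multiplier $\nu=1$, become
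$$c_x-\eta-B(\theta)^\top\zeta=0,\qquad c_y+H(\theta)\zeta=0,\qquad\eta\ge0.\tag{4.2}$$
Here $\zeta\in\mathbb R^m$ is a rescaling of his product $\gamma\omega$.

**Proposition 4.2** *For a problem (Q) with $p=1$ and $F_1=\langle c,\cdot\rangle$, the following are equivalent:*

(i) *$c\in K(0)$;*

(ii) *the origin is a local, or equivalently a global, solution of (P);*

(iii) *$(0,0,\theta)$ is a local solution of the relaxation for every $\theta\in\Delta_q$;*

(iv) *system (4.2) is solvable for every $\theta\in\Delta_q$.*

*Proof* Since $C$ is a closed cone, (i) and (ii) are equivalent. Clearly (ii) implies (iii). At the point of (3.2) given by $(x,\theta)$, the objective equals
$$\langle c_x+B(\theta)^\top H(\theta)^{-1}c_y,\,x\rangle.$$
System (4.2) is solvable exactly when the first vector in this product is nonnegative. Hence (iii) implies (iv), and (iv) implies (ii). ∎

**Remark 4.3** We compare only with the KKT form $\nu\ne0$. The Fritz John system in Chuong (2020, Theorem 4.3) is always satisfied by $\gamma=1$, $\omega=0$ and all other multipliers zero. For the same reason, his condition (BCQ) should be read with the conclusion $\gamma\omega=0$ in place of $\gamma=0$. In that form it holds at the origin of every problem (Q), because $H(\theta)$ is invertible.

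**Theorem 4.4** *Let $q\ge1$ and $\varepsilon\in(0,1)$. A set $K\subset\mathbb R^k$ is a cost cone at the origin of a problem (Q) with $q$ lower-level objectives if and only if*
$$K=\{c\mid P(\theta)^\top c\ge0\ \text{ for all }\theta\in\Delta_q\}\tag{4.3}$$
*for some polynomial matrix $P$. The problem can be chosen with $\|H_j-I\|\le\varepsilon$ for all $j$. In particular, the dual of every nonempty semialgebraic set of dimension at most $q-2$ is such a cost cone.*

*Proof* Necessity follows from (3.2) after multiplication by $\det H(\theta)>0$.

Conversely, let $P$ have columns $P_1,\dots,P_n$ of degree at most $d$, where $d\ge1$. Take $H_j,b,\rho,\psi$ from Theorem 3.2. There are matrices $L_i$ with $P_i=L_i\psi$. For $y=(y^1,\dots,y^n)$, define
$$f_j(x,y):=\sum_{i=1}^n\Big(\tfrac12\langle y^i,H_jy^i\rangle-x_i\langle b,y^i\rangle\Big),\qquad L(x,y):=\sum_{i=1}^nL_iy^i.$$
The response with weight $\theta$ is $y^i=x_i\psi(\theta)/\rho(\theta)$. Therefore
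$$L\,T(0;C)=\bigcup_{\theta\in\Delta_q}P(\theta)\,\mathbb R^n_+,$$
and the dual of this set is (4.3). The last assertion follows from Lemma 2.4. ∎

For a closed convex semialgebraic cone $K$, let $e(K)$ be the least dimension of a nonempty semialgebraic set $\Gamma$ with $K=\Gamma^*$. Such sets exist, for instance $\Gamma=K^*$. Let $q(K)$ be the least number of lower-level objectives of a PLQ problem having $K$ as a cost cone.

**Corollary 4.5** *The cost cones of PLQ problems are exactly the closed convex semialgebraic cones, and*
$$e(K)+1\le q(K)\le e(K)+2.\tag{4.4}$$

*Proof* Combine Theorem 4.1(ii) with Theorem 4.4. ∎

For two objectives we obtain a complete description. Kinks and constraints produce no cones beyond those of the class (Q).

**Theorem 4.6** *The cost cones of PLQ problems with at most two lower-level objectives are exactly the sets*
$$\{c\mid P(t)^\top c\ge0\ \text{ for all }t\in[0,1]\}\tag{4.5}$$
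*with a polynomial matrix $P$. All of them, and in particular the optimality cones, are SDr.*

*Proof* Every set (4.5) occurs by Theorem 4.4. For the converse we may assume that $q=2$, repeating the objective if necessary. Write $\theta=(t,1-t)$ and keep the notation of the proof of Theorem 4.1. We show that $\Gamma$ is covered by the ranges of finitely many rational maps of one variable.

If $C_i(\theta)$ is nonempty, its closure is obtained by making all inequalities weak. A vertex of $E(\theta,\delta)$ solves a nonsingular linear system consisting of $\|w\|_1=\delta$ and $N-1$ active constraints. By Cramer's rule, each nonzero $\xi\in\Gamma$ is therefore a limit of points
$$\xi_s=u(t_s)+v(t_s)/\delta_s,\qquad\delta_s\downarrow0,\quad t_s\to t^*.$$
Here $(u,v)$ belongs to a finite list of pairs of rational maps, and no $t_s$ is a pole.

If $v(t_s)=0$ infinitely often, then $\xi$ lies in the closure of the range of $u$. This closure adds only finitely many points to the range.

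Otherwise $v\not\equiv0$. Boundedness of $\xi_s$ forces $t^*$ to be a zero of $v$ or a pole of $u$ or $v$, which leaves finitely many possibilities. Write $v(t)=(t-t^*)^\iota\tilde v(t)$ with $\iota\in\mathbb Z$ and $\tilde v(t^*)$ finite and nonzero. Taking exterior products gives
$$\xi_s\wedge\tilde v(t_s)=(u\wedge\tilde v)(t_s).$$
The left side converges, so the rational map $u\wedge\tilde v$ has no pole at $t^*$. Hence $\xi\wedge\tilde v(t^*)=(u\wedge\tilde v)(t^*)$. This confines $\xi$ to a line determined by $(u,v,t^*)$, and the covering claim follows.

The preimage of $\Gamma$ under each covering map is a finite union of points and open intervals. Each of these is a rational image of $(0,1)$. So $\Gamma$ is a finite union of images of $(0,1)$ under rational maps without poles there. Multiplying each map by the square of its denominator and applying $L$ gives (4.5).

Finally, by the Markov–Lukács theorem, a polynomial of degree at most $2d$ is nonnegative on $[0,1]$ exactly when it equals $\sigma_0+t(1-t)\sigma_1$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $2d$ and $2d-2$. Using their Gram matrices as auxiliary variables shows that (4.5) is SDr (Nesterov 2000). ∎

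The next two examples show that both bounds in (4.4) are attained.

**Example 4.7** Take $q\ge2$ and $d=2$ in Theorem 3.2, and let $n=1$, $B_j=b$ and $L(x,y)=y$. The cost cone is $K=\psi(\Delta_q)^*$. It is linearly isomorphic to the cone of copositive $q\times q$ matrices.

The constant polynomial $1$ places $\psi(\Delta_q)$ in a hyperplane as in Lemma 2.1. For each $\theta^0\in\Delta_q$, the polynomial $\|\theta-\theta^0\|^2$ shows that $\psi(\theta^0)$ is an exposed point of $\operatorname{conv}\psi(\Delta_q)$. Since $\psi$ is injective, Lemma 2.1 gives $e(K)\ge q-1$. Thus $e(K)=q-1$ and $q(K)=q$.

Next, choose $c$ with $\langle c,\psi(\theta)\rangle=\|\theta-\theta^0\|^2-\epsilon^2$, where $\epsilon>0$, and let $F_1=\langle c,y\rangle$. Then $(0,0,\theta)$ solves the relaxation locally whenever $\|\theta-\theta^0\|>\epsilon$, although the origin does not solve (P) locally. So no nonempty open set of weights can be omitted from Chuong (2020, Theorem 4.1(ii)), even for this fixed lower level and linear upper-level objectives.

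**Example 4.8** Let $\Gamma=\{(1,u,v)\mid u^4+v^4=1\}$ and $K=\Gamma^*$. Every point of $\Gamma$ is extreme in its convex hull. If $q(K)\le2$, then Theorem 4.6 and Lemma 2.1 show that finitely many rational arcs cover all but finitely many points of $\Gamma$. Some nonconstant rational map then satisfies $u^4+v^4=1$ identically. This is impossible, since the curve has genus three. By (4.4), $e(K)=1$ and $q(K)=3$.

With a third objective, exact semidefinite conditions can cease to exist.

**Theorem 4.9** *Let $q=3$, $n=1$, $m\ge28$ and $\varepsilon\in(0,1)$. There is a nonempty open set of data $(H_j,B_j)_{j=1}^3$ for (Q), with $\|H_j-I\|<\varepsilon$, on which the following assertions hold.*

(i) *The optimality cone $K(0)$ is not a finite union of SDr sets.*

(ii) *The convex hull of the Pareto set $S(1)$ is not SDr.*

*Proof* Apply Theorem 3.2 with $q=3$, $d=6$ and tolerance $\varepsilon/2$. We obtain $H_j^0$, $b$, $\rho$ and $\psi^0$ in dimension $\binom86=28$. Consider data near $H_j=H_j^0\oplus I_{m-28}$ and $B_j=(b,0)$. Keeping $\rho$ fixed, let $\psi(\theta)$ consist of the first 28 coordinates of
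$$\rho(\theta)H(\theta)^{-1}B(\theta).$$
This rational map depends continuously on the data in the $C^7(\Delta_3)$ norm, and it equals $\psi^0$ at the reference data. By Lemma 2.3, for all nearby data $\psi(\Delta_3)^*$ is not a finite union of SDr sets.

By (3.2), this cone is the section of $K(0)$ by the subspace $\{0\}\times\mathbb R^{28}\times\{0\}$. Sections of SDr sets are SDr, which proves (i). The same cone is a section of $(\operatorname{conv}S(1))^*$, so (ii) follows from Lemma 2.2. ∎

By Proposition 4.2, the family (4.2) is exact for these problems. Theorem 4.9 says that every necessary condition made of finitely many linear, second-order cone or semidefinite inequalities in the gradient and in auxiliary multipliers is strictly weaker. This holds with alternatives allowed, and however the coefficients depend on the lower-level data. Repeating an objective gives examples for every $q\ge3$. Together with Theorem 4.6, this yields the threshold.

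**Corollary 4.10** *The optimality cones of all PLQ problems with $q$ lower-level objectives are SDr if and only if $q\le2$.*

**Remark 4.11**

(i) Even for $q=2$, the sizes of the matrix inequalities cannot be bounded. Averkov (2019) proved that every block diagonal semidefinite representation of the cone of polynomials of degree at most $2d$ nonnegative on an interval has a block of size at least $d+1$. By Theorem 3.2, this is a cost cone with $m=2d+1$.

(ii) The Hessians in Theorems 4.4 and 4.9 are almost equal, but they cannot in general be taken equal. If $H_1=\dots=H_q$, then the vertices of $\Delta_q$ suffice in (4.2), and $K(0)$ is polyhedral.

(iii) The upper bounds need a restriction such as the PLQ assumption. If the single lower-level objective is the distance from $y$ to a closed convex cone, then the dual of that cone is a cost cone.

(iv) The openness in Theorem 4.9 is relative to the class (Q), where all lower-level objectives have a common minimizer at $x=0$. We make no claim about perturbations that destroy this property, and we do not know the smallest possible value of $m$.
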